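# Exact Computation of the Sure Joint Screening Estimator in Ultrahigh Dimensional Cox Models with Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sure joint screening (SJS) retains the $m$ covariates that jointly maximize Cox's partial likelihood. Its theory concerns a global maximizer, while its algorithm is only known to increase the objective. Since $m$ exceeds the number $q$ of active predictors, the maximizer is partly determined by noise, and support recovery arguments cannot locate it. We show that it can nevertheless be computed exactly. We assume Gaussian covariates with correlation matrix $\Sigma$, $\lambda_{\min}(\Sigma)$ bounded away from zero, a linear predictor of bounded variance, and independent censoring. We also assume $p\ge\{n\lambda_{\max}(\Sigma)\}^K$, $m^2\log^3p\le n^{1-\gamma}$, and nonzero coefficients of size at least $K(m\log p/n)^{1/2}$, where $K$ is a large constant and $\gamma>0$. With probability tending to one, the global maximizer is then the only model containing the active predictors that cannot be improved by exchanging one variable. If $m$ exceeds a constant multiple of $q\log^2p$, there is no other local maximum at all. Started from the fit of the true model, the SJS iteration with unit step reaches the global maximizer in $\lceil 3/(2\gamma)\rceil$ iterations. A line search version supplies this starting point among at most $m$ candidates, under the same signal condition at its own screening size.

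*Key words and phrases:* Best subset selection, Cox's model, hard thresholding, isolation lemma, local search, sure screening.

## 1. Introduction

Feature screening reduces a very large collection of covariates to one that standard methods can handle. Sure independence screening (Fan and Lv, 2008) ranks covariates one at a time, and it was extended to the Cox model by Fan, Feng and Wu (2010) and Zhao and Li (2012). Marginal rankings miss predictors that matter only jointly. Xu and Chen (2014) therefore proposed maximizing the likelihood over all models of a given size $m$.

Yang, Yu, Li and Buu (2016) developed this idea for survival data under the name sure joint screening (SJS). They proved that the global maximizer of the constrained partial likelihood contains all active predictors with probability tending to one. They also proved that a hard thresholding algorithm increases the partial likelihood. They pointed out that the two results do not meet, because the algorithm is not known to reach the global maximizer.

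In the worst case, problems of this kind are NP-hard (Natarajan, 1995). Under the small-set expansion hypothesis they remain hard for well-conditioned least squares (Lin, Mirrokni and Woodruff, 2026). The positive results closest to ours are of two kinds.

The first kind takes $m$ equal to the true model size $q$. The best subset is then the true model, and an algorithm finds it by recovering the signal. Examples are Pilanci, Wainwright and El Ghaoui (2015) and Zhu et al. (2020). Gamarnik and Zadik (2017) excluded spurious local optima at this size for linear models with independent Gaussian covariates.

The second kind allows $m>q$ but compares the output with the best model of a smaller size (Jain, Tewari and Kar, 2014; Axiotis and Sviridenko, 2021). Guo, Zhu and Fan (2020) deduced sure screening in linear models from such a comparison.

Neither kind identifies the maximizer at the size used for screening. Its remaining $m-q$ members are inactive covariates, selected by small differences in spurious fit. Fan, Shao and Zhou (2018) and Fan and Zhou (2016) approximated the distribution of the best spurious fit, but did not show how to find the subset attaining it in polynomial time.

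In this paper we show that ultrahigh dimensionality makes this subset computable. Our contributions are as follows.

(a) For Gaussian covariates, we prove that the constrained partial likelihood has no spurious local maximum among models containing the active predictors. When $m\gtrsim q\log^2p$, it has none at all (Theorem 2). The main conditions are a lower eigenvalue bound, a minimum signal of order $(m\log p/n)^{1/2}$, $m^2\log^3p\le n^{1-\gamma}$, and that $n\lambda_{\max}(\Sigma)$ is at most a small power of $p$. Strong correlations are allowed, and no irrepresentable or restricted isometry condition is needed.

(b) Under the same conditions, the SJS iteration with unit step moves from the fit of the true model to the global maximizer in a bounded number of iterations (Theorem 3). The choice of starting point matters (Proposition 1).

(c) With a line search, the iterates screen surely from any start when $m$ is sufficiently larger than $q$ and $m\log p\lesssim n$ (Theorem 1). This holds under the same signal condition, for Gaussian covariates or bounded ones with a small ball property, without an upper eigenvalue bound. Together with (b), it yields an exact procedure whose cost is linear in $p$.

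To our knowledge, (a) and (b) are also new for least squares, where the same proofs apply.

Section 2 describes the algorithm and states the results. Section 3 gives examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Computing the SJS estimator for Cox's model

Let the survival time $T$ follow the model of Cox (1972),
$$h(t\mid \mathbf x)=h_0(t)\exp(\mathbf x^T\boldsymbol\beta^*),\qquad \mathbf x\in\mathbb R^p. \tag{2.1}$$
The censoring time $T_c$ is independent of $T$ given $\mathbf x$. We observe $n$ independent copies of $(\mathbf x,Z,\delta)$, where $Z=\min(T,T_c)$ and $\delta=I(T\le T_c)$. The log partial likelihood is
$$\ell_p(\boldsymbol\beta)=\sum_{i=1}^n\delta_i\Big\{\mathbf x_i^T\boldsymbol\beta-\log\sum_{k:Z_k\ge Z_i}\exp(\mathbf x_k^T\boldsymbol\beta)\Big\}, \tag{2.2}$$
and the SJS estimator is
$$\widehat{\boldsymbol\beta}_m=\arg\max\{\ell_p(\boldsymbol\beta):\|\boldsymbol\beta\|_0\le m\}. \tag{2.3}$$
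Let $s^*$ be the support of $\boldsymbol\beta^*$ and $q=|s^*|$. Throughout, $1\le q<m$ and $p\ge n$, and all of these may depend on $n$.

### 2.1 The iteration and its sure screening property

Write $L=-\ell_p/n$, with gradient $G$ and Hessian $H$, and put $w_j=H_{jj}$. The *fit* of a model $s$ is the minimizer of $L$ among vectors supported on $s$. At the fit $\boldsymbol\beta$ of $s$, the algorithm of Yang et al. (2016) assigns the scores
$$r_j=\begin{cases}w_j\beta_j^2,& j\in s,\\ G_j^2/(u^2w_j),& j\notin s,\end{cases} \tag{2.4}$$
where $u>0$ is a scaling constant. One iteration keeps the $m$ highest scores and fits the resulting model. This is a diagonally scaled form of hard thresholding pursuit (Foucart, 2011).

Their ascent theorem requires $u$ to be at least the largest eigenvalue of the standardized Hessian. That matrix has trace $p$ and rank below $n$, so the requirement forces $u\ge p/n$. We use two other choices.

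The *unit step* is $u=1$. For the *line search*, suppose $|s|=m$. Every value of $u$ replaces the $k$ lowest scoring members of $s$ by the $k$ highest scoring nonmembers, for some $0\le k\le m$. The line search takes the $k$ with the best fit, as in the splicing method of Zhu et al. (2020).

Fix $c_0\in(0,1)$. Below, $K$ is a sufficiently large constant depending only on $c_0$.

**(C1)** There is a study end $\tau$ with $T_c\le\tau$, $\Pr(T_c=\tau\mid\mathbf x)\ge c_0$ and $c_0\le\int_0^\tau h_0(t)\,dt\le1/c_0$.

**(C2)** One of the following holds.

- **(C2a)** $\max_j|x_j|\le1/c_0$ and $|\mathbf x^T\boldsymbol\beta^*|\le1/c_0$. Moreover, $\Pr(|\mathbf x^T\mathbf a-b|\ge c_0)\ge c_0$ for every real $b$ and every unit vector $\mathbf a$ with $\|\mathbf a\|_0\le3m$. In this case put $B=1/c_0$.
- **(C2b)** $\mathbf x\sim N(\mathbf 0,\Sigma)$, with $\Sigma_{jj}=1$, $\lambda_{\min}(\Sigma)\ge c_0$ and $\mathrm{var}(\mathbf x^T\boldsymbol\beta^*)\le1/c_0$. Moreover, $T_c$ is independent of $(\mathbf x,T)$. In this case put $B=3\sqrt{\log p}$.

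**(C3)** $\min_{j\in s^*}|\beta_j^*|\ge K(m\log p/n)^{1/2}$.

Condition (C3) follows from the rate conditions of Yang et al. (2016). Nothing is assumed about marginal association with the survival time.

**Theorem 1.** *Suppose (C1) and (C2) hold and $KB^4q\le m\le n/(K\log p)$. With probability tending to one, for every starting model of size $m$ and every $t\ge KB^2q\log n$, the $t$-th line search iterate satisfies*
$$\|\boldsymbol\beta^{(t)}-\boldsymbol\beta^*\|_2\le C(m\log p/n)^{1/2},$$
*where $C$ depends only on $c_0$. If (C3) also holds, the $q$ largest coordinates of $\boldsymbol\beta^{(t)}$ in absolute value are exactly those in $s^*$.*

The proof adapts the one-variable replacement argument of Jain, Tewari and Dhillon (2011) and Axiotis and Sviridenko (2021). Curvature of the partial likelihood is obtained by the small ball method (Lecué and Mendelson, 2017).

### 2.2 Global optimality

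We add two conditions.

**(C4)** $m^2\log^3p\le n^{1-\gamma}$ for a fixed $\gamma\in(0,1)$.

**(C5)** $p\ge\{n\lambda_{\max}(\Sigma)\}^K$.

If $m\asymp n^{\tau_2}$ and $\log p\asymp n^\kappa$ with $\kappa>0$, then (C4) holds for some $\gamma$ when $2\tau_2+3\kappa<1$. In that case (C5) allows $\lambda_{\max}(\Sigma)$ to grow faster than any power of $n$.

An *exchange* replaces one member of a model by one nonmember and fits the new model.

**Theorem 2.** *Suppose (C1), (C2b) and (C3)–(C5) hold. With probability tending to one:*

*(a) Problem (2.3) has a unique solution. Its support $\widehat s$ has size $m$ and contains $s^*$.*

*(b) Every model $s\ne\widehat s$ of size $m$ that contains $s^*$ admits an exchange that increases $\ell_p$ by more than $n^{-1/2}$.*

*(c) If also $m\ge KB^4q$, the same is true of every model $s\neq\widehat s$ of size $m$. Repeatedly making the best exchange then solves (2.3) from any start in $O(n^{3/2})$ steps.*

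**Theorem 3.** *Suppose (C1), (C2b) and (C3)–(C5) hold. With probability tending to one, the unit step iteration started from the fit of $s^*$ equals $\widehat{\boldsymbol\beta}_m$ at every iteration $t\ge 3/(2\gamma)$.*

The proofs rest on three facts. First, a competitive inactive covariate must have a nearly extreme score, and in ultrahigh dimension two such covariates are almost uncorrelated. Second, their contributions to $\ell_p$ are additive up to pairwise interactions of order roughly $n^{-1/2}\log^{3/2}p$. Third, only about $ma$ members of the optimal model can be removed at a cost below $a$. Thus, if a model has $\varrho$ wrong members, the next iterate has at most about $\varrho\, mn^{-1/2}\log^{3/2}p$. Under (C4) this is a contraction.

The starting point in Theorem 3 is unknown, but Theorem 1 reduces it to a short list.

**Step 1.** Choose a size $m_1$. From any model of that size, run $\lceil m_1\log n\rceil$ line search iterations. Order the variables by absolute coefficient.

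**Step 2.** For each $k\le\min(m,m_1)$, fit the first $k$ variables and run $\lceil\log n\rceil$ unit step iterations with size $m$.

**Step 3.** Return the result with the largest partial likelihood.

**Corollary 1.** *Under the conditions of Theorem 3, suppose that $KB^4q\le m_1\le n/(K\log p)$ and that (C3) also holds with $m_1$ in place of $m$. Then Steps 1–3 return $\widehat{\boldsymbol\beta}_m$ with probability tending to one.*

Indeed, by Theorem 1 the run with $k=q$ starts from the fit of $s^*$. The procedure makes $O\{(m+m_1)\log n\}$ passes over the covariates. Its other work consists of Cox fits with at most $\max(m,m_1)$ variables, and their number is polynomial in $n$.

## 3. Examples

Yang et al. (2016) simulated two Gaussian designs. For the autoregressive design $\Sigma_{jk}=\rho^{|j-k|}$ with fixed $\rho\in(0,1)$, the eigenvalues are bounded above and below. All our theorems apply under their rate conditions.

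For the compound symmetric design, Theorem 1 applies but (C5) fails. Condition (C5) does hold for independent compound symmetric blocks of size at most $p^{1/K}/n$. Such blocks may be much larger than $m$, so that the restricted condition number diverges. They may also contain an active predictor that is marginally independent of the survival time.

The next result shows why Step 2 restarts the iteration.

**Proposition 1.** *Under the conditions of Theorem 3, let the inactive covariates be independent of the active ones and form independent pairs with correlation $3/4$. With probability tending to one, there is a model of size $m$ containing $s^*$ from which the iteration never reaches $\widehat s$, whatever values $u\ge1$ are used.*

**Remark.** Theorems 1–3 also hold for least squares in the model $Y=\mathbf x^T\boldsymbol\beta^*+\varepsilon$, with covariates as in (C2b) and independent standard normal error. The changes are listed at the end of the Appendix.

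## 4. Discussions

We have connected the two halves of the theory of SJS. The computed iterates screen surely under the conditions of Theorem 1. Under the further conditions of Section 2.2, the estimator (2.3) itself is computable, and exchanging single variables cannot get trapped once the active predictors are included.

The exact results require Gaussian covariates and exclude a factor shared by all covariates. They are asymptotic, and we have not optimized $K$. They also require $m<\sqrt n$, so they do not cover the common choice $m=[n/\log n]$.

Heuristically, near $m=\sqrt n$ the interactions between inactive covariates become comparable to the gaps between their contributions. We expect additional local maxima beyond this point, but we have not proved that they occur.

## Appendix

Positive constants $c,C$ depend only on $c_0$, and not on $K$ once $K$ is large. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over the indices and sets involved. Each lemma holds on an event of probability tending to one, and later arguments are made on these events.

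Put $\lambda=(\log p/n)^{1/2}$, $\mathbf h=\boldsymbol\beta-\boldsymbol\beta^*$, $\eta_i=\mathbf x_i^T\boldsymbol\beta^*$ and $\pi=n^{-1}\sum_i\delta_i$. Let $\mathbf e_k$ be the $k$-th unit vector.

Let $P_{i,\boldsymbol\beta}$ be the distribution on the risk set $\{k:Z_k\ge Z_i\}$ with weights proportional to $\exp(\mathbf x_k^T\boldsymbol\beta)$, and write $P_i=P_{i,\boldsymbol\beta^*}$. Then $H(\boldsymbol\beta)=n^{-1}\sum_i\delta_i\mathrm{cov}_{P_{i,\boldsymbol\beta}}(\mathbf x)$. Comparing weights gives
$$e^{-2a}H(\boldsymbol\beta)\preceq H(\boldsymbol\beta+\mathbf d)\preceq e^{2a}H(\boldsymbol\beta),\qquad a=\max_i|\mathbf x_i^T\mathbf d|. \tag{A.1}$$

Define $\Delta(\boldsymbol\beta)=L(\boldsymbol\beta)-L(\boldsymbol\beta^*)$ and $D(\boldsymbol\beta)=\Delta(\boldsymbol\beta)-G(\boldsymbol\beta^*)^T\mathbf h$. The function $v_i=\log(dP_{i,\boldsymbol\beta}/dP_i)$ equals $\mathbf x^T\mathbf h$ minus a constant, and
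$$D(\boldsymbol\beta)=n^{-1}\sum_i\delta_iE_{P_i}(e^{v_i}-1-v_i). \tag{A.2}$$
Finally, put $\omega_k=\sum_i\delta_iP_i(k)$ and $M_k=\delta_k-\omega_k$, so that $nG(\boldsymbol\beta^*)=-\sum_kM_k\mathbf x_k$.

**Lemma 1.** *Suppose (C1) and (C2) hold and $m\log p\le n/K$.*

*(a) $\max_{i,j}|x_{ij}|\le B$, $\pi\ge c$, $\|\boldsymbol\omega\|_2^2\le Cn$, $cn\le\|\mathbf M\|_2^2\le Cn$ and $\|G(\boldsymbol\beta^*)\|_\infty\le C\lambda$.*

*(b) If $|s\cup s^*|\le3m$, then $L$ is strictly convex and coercive on vectors supported on $s$. The fit of $s$ has $\Delta\le C_0$, for a constant $C_0\ge1$.*

*(c) If $\|\mathbf h\|_0\le3m$ and $\Delta(\boldsymbol\beta)\le C_0$, then*
$$c\|\mathbf h\|_2^2\le D(\boldsymbol\beta)\le C\max\{\Delta(\boldsymbol\beta),m\lambda^2\},$$
*and $\mathbf a^TH(\boldsymbol\beta)\mathbf a\ge c\|\mathbf a\|_2^2$ whenever $\|\mathbf a\|_0\le3m$.*

**Proof.** Call subject $k$ an *anchor* if $Z_k=\tau$ and $|\eta_k|\le C$, with $C$ large. For each $3m$-sparse unit vector $\mathbf a$ and each $b$, a subject is an anchor with $|\mathbf x^T\mathbf a-b|\ge c$ with probability at least $c$. These events form a class of Vapnik–Chervonenkis dimension $O(m\log p)$. For large $K$, therefore,
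$$\#\{\text{anchors }k:|\mathbf x_k^T\mathbf a-b|\ge c\}\ge cn\quad\text{for all such }(\mathbf a,b). \tag{A.3}$$
Chebyshev's inequality gives $\pi\ge c$ and $\sum_ke^{2|\eta_k|}\le Cn$. Anchors belong to every risk set. Hence $P_i(k)\le Ce^{\eta_k}/n$ for all $k$, and $P_i(k)\ge c/n$ for anchors. This yields the bounds on $\boldsymbol\omega$ and $\mathbf M$, and also $\Delta(\mathbf 0)\le C_0$. The bound on $|x_{ij}|$ under (C2b) is a union bound.

Under (C2a), Lemma 3.3 of Huang et al. (2013) gives $\Pr\{\|G(\boldsymbol\beta^*)\|_\infty>2Ba\}\le2pe^{-na^2/2}$.

Under (C2b), let $\xi_1=\eta/\mathrm{sd}(\eta)$. Write $x_j=a_j\xi_1+x_j^\perp$, where $|a_j|\le1$ and $x_j^\perp$ is independent of $(\xi_1,Z,\delta)$. Conditionally on the latter variables, $\sum_kM_kx^\perp_{kj}$ is centered normal with variance at most $Cn$. The sum $\sum_kM_k\xi_{k1}$ is the score of a correctly specified one-covariate Cox model, so its second moment is at most $nE(\delta\xi_1^2)\le n$. A union bound completes (a).

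Since $e^v-1-v\ge\min(v^2,|v|)/3$, (A.2) and (A.3) give $D\ge c\min(\|\mathbf h\|_2^2,\|\mathbf h\|_2)$. Also $D\le\Delta+C\sqrt m\lambda\|\mathbf h\|_2$, and $m\lambda^2\le1/K$. These inequalities give coercivity. When $\Delta\le C_0$ they give $\|\mathbf h\|_2\le C$, and then the display in (c). Strict convexity follows from (A.3), and any fit has $\Delta\le\Delta(\mathbf 0)$.

For the Hessian bound, $D\le C$ implies that the expectation in (A.2) is at most a constant for at least half of the failures. For such a failure, at most $Cn/(a-1)$ anchors have $v_i<-a$. Take $a$ to be a large constant. Then at least half of the anchors counted in (A.3) have $P_{i,\boldsymbol\beta}$-mass at least $c/n$, which bounds the variance from below. ∎

**Proof of Theorem 1.** Let $\boldsymbol\beta$ be the fit of a model $s$ of size $m$, and suppose $\Delta=\Delta(\boldsymbol\beta)>m\lambda^2$. By Lemma 1, $\|\mathbf h\|_2^2\le C\Delta$ and $c\le w_j\le B^2$. Since $G(\boldsymbol\beta)$ vanishes on $s$, convexity gives
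$$\Delta\le G(\boldsymbol\beta)^T\mathbf h\le\sqrt q\,\|G(\boldsymbol\beta)\|_\infty\|\mathbf h\|_2.$$

Put $\rho=\Delta/(qB^2)$. Let $l$ be the highest scoring nonmember and $k$ the lowest scoring member. As $s$ contains at least $m-q$ inactive variables,
$$G_l^2/w_l\ge c\rho,\qquad w_k\beta_k^2\le B^2\|\mathbf h\|_2^2/(m-q)\le C\rho/K.$$
Take $\mathbf d=-\beta_k\mathbf e_k-a\,\mathrm{sign}(G_l)(\rho/w_l)^{1/2}\mathbf e_l$. For a small constant $a$ and large $K$, we have $B\|\mathbf d\|_1\le1$. By (A.1),
$$L(\boldsymbol\beta+\mathbf d)-L(\boldsymbol\beta)\le-ca\rho+e^2(a^2+C/K)\rho\le-c\Delta/(qB^2). \tag{A.4}$$

The line search does at least as well as this exchange, and it never increases $L$. Thus $\Delta\le m\lambda^2$ after $CB^2q\log n$ iterations, and Lemma 1(c) gives the error bound. The last assertion follows when $K>2C$. ∎

### Preparations for Theorems 2 and 3

From now on assume (C1), (C2b) and (C3)–(C5).

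Let $\boldsymbol\xi\sim N(\mathbf 0,I_q)$ be an invertible linear transform of $\mathbf x_{s^*}$ with first coordinate $\xi_1=\eta/\mathrm{sd}(\eta)$. For inactive $k$, write
$$x_k=\mathbf b_k^T\boldsymbol\xi+\sigma_ky_k .$$
Here $\mathbf y\sim N(\mathbf 0,\Psi)$ is independent of $(\boldsymbol\xi,Z,\delta)$, $\Psi_{kk}=1$, and $c_0\le\sigma_k^2\le1$. The eigenvalues of $\Psi$ lie in $[c_0,\lambda_{\max}(\Sigma)/c_0]$.

Replacing $\mathbf x$ by $(\boldsymbol\xi,\mathbf y)$ does not change the maximized likelihood of any model containing $s^*$. The new covariates also satisfy (C2b), so Lemma 1 applies to them. In Lemmas 2–7, the symbols $\mathbf x,\boldsymbol\beta,G,H$ refer to the new coordinates.

Let $J$ index $\boldsymbol\xi$, and set $\Psi_{kl}=0$ for inactive $k$ and $l\in J$. For a set $A$ of inactive variables, let $F(A)$ be the supremum of $\ell_p$ over the model $J\cup A$, and let $\boldsymbol\beta^A$ be its fit. We only use sets with $|A|\le m+1$. Put
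$$\nu=n^{\gamma/10}\lambda,\qquad\epsilon=n\nu\lambda^2.$$
By (C4), $n^{-1/2}\le\nu\le\epsilon$ and $m\epsilon\le n^{-2\gamma/5}$.

**Lemma 2.** *Let $\mathcal N=\{\boldsymbol\beta:\|\mathbf h\|_0\le3m,\ \Delta(\boldsymbol\beta)\le m\lambda^2\log n\}$. For all $\boldsymbol\beta\in\mathcal N$, all inactive $k$ and all $l$,*
$$|H_{kl}(\boldsymbol\beta)-\pi\Psi_{kl}|\le\nu.$$

**Proof.** On $\mathcal N$, Lemma 1 gives $\|\mathbf h\|_1\le Cm\lambda\sqrt{\log n}$, so $B\|\mathbf h\|_1=o(1)$. By (A.1), for $0\le t\le1$,
$$\mathbf h^TH(\boldsymbol\beta^*+t\mathbf h)\mathbf h\le CD(\boldsymbol\beta)\le Cm\lambda^2\log n.$$

Condition on $\mathcal D=\{(\xi_{i1},Z_i,\delta_i):i\le n\}$. We may assume $\max_i|\xi_{i1}|\le2\sqrt{\log n}$, so that all weights $P_i(k)$ are at most $n^{-1+o(1)}$. A moment of degree $d\le3$ of the covariates under $P_i$ is then a sum of independent products of at most $d$ standard normal variables, with coefficients at most $n^{-1+o(1)}$.

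Truncate these normal variables at $B$, which changes expectations by $O(p^{-2})$. Bernstein's inequality and a union bound show that every such moment is within $n^{o(1)}(\lambda+B^d\lambda^2)$ of its conditional mean. Since $B^2\lambda=o(1)$, the error is at most $n^{o(1)}\lambda$ for $d\le2$ and $n^{o(1)}B\lambda$ for $d=3$.

The conditional means are the moments of a law in which $\xi_1$ has its $P_i$-distribution, while the other coordinates are Gaussian and independent of it. Under this law the covariance of coordinates $k,l$ is $\Psi_{kl}$, and all third cumulants involving $y_k$ vanish.

Let $\phi(t)=H_{kl}(\boldsymbol\beta^*+t\mathbf h)$. Its derivatives are averages of cumulants, so
$$|\phi(0)-\pi\Psi_{kl}|\le n^{o(1)}\lambda,\qquad|\phi'(0)|\le n^{o(1)}B\lambda\|\mathbf h\|_1\le n^{o(1)}\lambda.$$
The joint cumulant of $x_k,x_l,\mathbf x^T\mathbf h,\mathbf x^T\mathbf h$ is at most $CB^2\mathrm{var}(\mathbf x^T\mathbf h)$ in absolute value. Hence $|\phi''(t)|\le CB^2m\lambda^2\log n\le\lambda$, by (C4). Taylor's formula completes the proof. ∎

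Call distinct inactive variables $k,l$ *neighbors* if $|\Psi_{kl}|>n^{-1/2}$. Graphs of this kind were used for variable selection by Jin, Zhang and Zhang (2014). Since $\sum_l\Psi_{kl}^2\le\lambda_{\max}(\Psi)$, (C5) bounds every degree by $d_0=p^{1/K}/c_0$.

Let $\mathbf y_{\cdot k}$ be the column of observed values of $y_k$, and put
$$z_k=\mathbf y_{\cdot k}^T\mathbf M/\|\mathbf M\|_2,\qquad\theta=\|\mathbf M\|_2/(n\pi),\qquad t_p=\sqrt{2\log p}.$$
Given $\mathcal D$, we have $\mathbf z\sim N(\mathbf 0,\Psi)$. Also $G_k(\boldsymbol\beta^*)=-\pi\theta z_k$ and $\theta t_p\asymp\lambda$.

The fit $\boldsymbol\beta^A$ has $\Delta\le0$, so $\|\boldsymbol\beta^A-\boldsymbol\beta^*\|_1\le Cm\lambda$. Integrating Lemma 2 along the segment from $\boldsymbol\beta^*$ to $\boldsymbol\beta^A$ gives, for every inactive $k$,
$$G_k(\boldsymbol\beta^A)=\pi\Big({\sum_l}'\Psi_{kl}\beta_l^A-\theta z_k\Big)+o(\lambda). \tag{A.5}$$
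The sum runs over those $l\in A$ that equal $k$ or are neighbors of $k$.

Similarly, let $\mathbf d$ be supported on inactive variables with $\|\mathbf d\|_1\le C\lambda$. At $\boldsymbol\beta=\boldsymbol\beta^A$ or $\boldsymbol\beta=\boldsymbol\beta^*$, Lemma 2 and (A.1) give
$$L(\boldsymbol\beta+\mathbf d)-L(\boldsymbol\beta)=G(\boldsymbol\beta)^T\mathbf d+\tfrac\pi2\mathbf d^T\Psi\mathbf d+o(\lambda^2). \tag{A.6}$$

Put $\alpha=c_0^2/10$ and $Q(U)=\mathbf z_U^T\Psi_{UU}^{-1}\mathbf z_U$, which increases with $U$. Define the set of *extreme* variables by
$$\mathcal X=\{k:z_k^2\ge(1-2\alpha)t_p^2\}.$$

**Lemma 3.**

*(a) Every connected set $U$ has $Q(U)\le(1+\alpha/2+\alpha^2|U|)t_p^2$. In particular, $Q(U)\le(1+\alpha)t_p^2$ if also $|U|\le5/c_0^2$.*

*(b) At least $p^{\alpha/2}$ variables have $z_k^2\ge(1-\alpha)t_p^2$.*

*(c) No two extreme variables are neighbors or have a common neighbor.*

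*(d) Every extreme variable has $\|\mathbf b_k\|_2\le1/n$.*

**Proof.** (a) There are at most $p(ed_0)^j$ connected sets of size $j$. Chernoff's bound gives $\Pr(\chi_j^2>x)\le C^j\exp\{-x/(2+\alpha/2)\}$. The failure probability is therefore at most $p^{-c}\sum_{j\ge1}(Cd_0p^{-\alpha^2/2})^j=o(1)$.

(b) Choose at least $p/(4d_0)$ inactive variables, no two of which are neighbors. Count those with $\sqrt{1-\alpha}\,t_p\le z_k\le t_p$. The count has mean at least $p^{\alpha-1/K-o(1)}$. On this range, the joint density of any two of the variables is the product of their marginal densities times $\exp\{O(n^{-1/2}\log p)\}=1+o(1)$. Chebyshev's inequality gives (b).

(c) Otherwise two extreme variables $k,l$ lie in a connected set $U$ of size at most three. Since $|\Psi_{kl}|\le1-c_0$,
$$Q(U)\ge\frac{z_k^2+z_l^2}{1+|\Psi_{kl}|}\ge\frac{2(1-2\alpha)}{2-c_0}t_p^2>(1+\alpha)t_p^2,$$
contrary to (a).

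(d) We have $\sum_k\|\mathbf b_k\|_2^2\le q\lambda_{\max}(\Sigma)$. So at most $p^{3/K}$ variables have $\|\mathbf b_k\|_2>1/n$, and each is extreme with probability at most $2p^{-1+2\alpha}$. ∎

Call a set $A$ of $m-q$ inactive variables *stable* if no exchange of a member for another inactive variable increases $F$ by more than $\epsilon$.

**Lemma 4.** *Every stable set is contained in $\mathcal X$.*

**Proof.** Let $A$ be stable and $\boldsymbol\beta=\boldsymbol\beta^A$. Since $m(d_0+1)<p^{\alpha/2}$, there is an $l\notin A$ with no neighbor in $A$ and with $z_l^2\ge(1-\alpha)t_p^2$.

Suppose $\mathbf d$ is supported on $A$, $\|\mathbf d\|_1\le C\lambda$, and $\boldsymbol\beta+\mathbf d$ vanishes at some coordinate in $A$. Then $\boldsymbol\beta+\mathbf d+\theta z_l\mathbf e_l$ is feasible after one exchange. By (A.5) and (A.6), moving to it changes $L$ by $\frac\pi2(\mathbf d^T\Psi\mathbf d-\theta^2z_l^2)+o(\lambda^2)$. Since $\epsilon/n=o(\lambda^2)$, stability forces
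$$\mathbf d^T\Psi\mathbf d\ge\{1-\alpha-o(1)\}\theta^2t_p^2. \tag{A.7}$$
Taking $\mathbf d=-\beta_k\mathbf e_k$ whenever $|\beta_k|\le\theta t_p$ shows that $\beta_k^2\ge\{1-\alpha-o(1)\}\theta^2t_p^2$ for all $k\in A$.

Let $U$ be a connected component of $A$. By (A.5), $\Psi_{UU}\boldsymbol\beta_U=\theta\mathbf z_U+o(\lambda)$ coordinatewise. Lemma 3(a) now gives
$$c_0|U|\{1-\alpha-o(1)\}\le\frac{\boldsymbol\beta_U^T\Psi_{UU}\boldsymbol\beta_U}{\theta^2t_p^2}\le1+\frac\alpha2+\{\alpha^2+o(1)\}|U|.$$
Thus $|U|\le2/c_0$.

Suppose $|U|\ge2$. Some $j\in U$ has $z_j^2\ge c_0Q(U)/|U|\ge5\alpha Q(U)$. Let $\mathbf d$ replace $\boldsymbol\beta_U$ by $\theta z_j\mathbf e_j$. Then
$$\mathbf d^T\Psi\mathbf d=\theta^2\{Q(U)-z_j^2\}+o(\lambda^2)\le\{1-4\alpha+o(1)\}\theta^2t_p^2,$$
contrary to (A.7). So every component is a single variable $k$, with $\beta_k=\theta z_k+o(\lambda)$. Hence $k\in\mathcal X$. ∎

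Define the contribution of variable $k$ by $F_k(A)=F(A\cup\{k\})-F(A\setminus\{k\})$.

**Lemma 5.** *Let $A\subset\mathcal X$ with $|A|\le m-q$, and let $k,l\in\mathcal X$ be distinct. Then*
$$|F_k(A\cup\{l\})-F_k(A\setminus\{l\})|\le C\epsilon. \tag{A.8}$$
*Moreover, up to an error $O(\epsilon)$, $F_k(A)$ equals $n\pi(\beta_k^A)^2/2$ if $k\in A$, and $nG_k(\boldsymbol\beta^A)^2/(2\pi)$ if $k\notin A$.*

**Proof.** Let $R=J\cup(A\setminus\{k,l\})$. Let $\psi(\mathbf a)$ be the minimum of $L$ over vectors supported on $R\cup\{k,l\}$ with $(\beta_k,\beta_l)=\mathbf a$. If $\|\mathbf a\|_2\le C\lambda$, then (A.6) at $\boldsymbol\beta^*$ shows that the minimizer lies in $\mathcal N$.

The Hessian of $\psi$ is the Schur complement of $H_{RR}$ at this minimizer. We have $H_{RR}\succeq cI$, and neither $k$ nor $l$ has a neighbor in $\mathcal X$. By Lemma 2, this Hessian is
$$\pi I_2+O(\nu+m\nu^2)=\pi I_2+O(\nu).$$
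Put $\mathbf g=\nabla\psi(\mathbf 0)$. For $\|\mathbf a\|_2\le C\lambda$ it follows that
$$\psi(\mathbf a)=\psi(\mathbf 0)+\mathbf g^T\mathbf a+\tfrac\pi2\|\mathbf a\|_2^2+O(\nu\lambda^2),\qquad\nabla\psi(\mathbf a)=\mathbf g+\pi\mathbf a+O(\nu\lambda).$$

By (A.5) and Lemma 3, $\mathbf g=O(\lambda)$, and the four fits obtained by including or excluding $k$ and $l$ have $\mathbf a=O(\lambda)$. Hence including $k$ increases $F$ by $ng_k^2/(2\pi)+O(\epsilon)$, whether or not $l$ is included. Finally, $\beta_k^A=-g_k/\pi+O(\nu\lambda)$ if $k\in A$, and $G_k(\boldsymbol\beta^A)=g_k+O(\nu\lambda)$ otherwise. ∎

For inactive $k$, define the margin
$$\Gamma_k=\max_{A\ni k}F(A)-\max_{A\not\ni k}F(A),$$
where the maxima are over sets of size $m-q$. Let $N(a)=\#\{k:0\le\Gamma_k\le a\}$. The next result is an isolation lemma in the tradition of Mulmuley, Vazirani and Vazirani (1987) and Beier and Vöcking (2006). It is essential that its bound involves $m$ and not $p$.

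**Lemma 6.** *$N(a)\le ma\log^2n$ for all $0\le a\le1/\log n$.*

**Proof.** Condition on $\mathcal D$, on all columns other than $\mathbf y_{\cdot k}$, and on the part of $\mathbf y_{\cdot k}$ orthogonal to $\mathbf M$. Then $z_k$ is normal, with some mean $\mu_k$ and variance in $[c_0,1]$. Let $\mathcal E$ be the intersection of the preceding events with $\{\max_k|z_k-\mu_k|\le2t_p\}$. Then $\Pr(\mathcal E)\to1$.

Let $S_v$ be the map on data sets that adds $v\mathbf M/\|\mathbf M\|_2$ to $\mathbf y_{\cdot k}$ and changes nothing else. Consider a data set in
$$E=\mathcal E\cap\{0\le\Gamma_k\le a,\ z_k>0\}.$$
Some maximizing set $A$ contains $k$. It is stable, so $\beta_k^A\ge c\lambda$ by Lemma 4 and (A.5).

Keep $\boldsymbol\beta^A$ fixed and apply $S_v$, with $0\le v\le1$. The gradient of $\ell_p$ with respect to the $n$ linear predictors differs from $\mathbf M$ by $o(\sqrt n)$ in norm, because all risk set weights at $\boldsymbol\beta^A$ are $1+o(1)$ times those at $\boldsymbol\beta^*$. The first order change in $\ell_p$ is therefore at least $cv\lambda\sqrt n$. The remainder is at most
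$$n(v\beta_k^A)^2\|\mathbf M\|_\infty^2/\|\mathbf M\|_2^2\le v^2\lambda^2n^{o(1)}.$$
Models without $k$ are unaffected. So, for a constant $c_1>0$,
$$\Gamma_k\circ S_v\ge\Gamma_k+c_1vt_p\quad\text{on }E. \tag{A.9}$$

Let $0<a\le c_1/4$ and $v_0=2a/(c_1t_p)$. Consider the sets $S_{jv_0}(E)$ for $1\le j\le c_1/(2a)$. By (A.9), they lie in $\{\Gamma_k>0\}$. They are disjoint, since shifting a point of $E$ by one of these amounts raises its margin to at least $2a$ and so takes it out of $E$.

Each shift is at most $1/t_p$, and $|z_k-\mu_k|\le2t_p$ on $E$. The ratio of normal densities is thus bounded below, and each set has probability at least $c\Pr(E)$. It follows that
$$\Pr(E)\le Ca\Pr(\Gamma_k>0).$$
The case $z_k<0$ is symmetric. For every data set, at most $m$ margins are positive. Summing over $k$ shows that $N(a)I(\mathcal E)$ has mean at most $Cma$.

Take $a_j=2^j/(2m\log^2n)$ for those $j\ge0$ with $a_j\le2/\log n$. Markov's inequality gives $\Pr\{\mathcal E,\ N(a_j)>2^j/4\}\le C/\log^2n$. There are $O(\log n)$ such $j$. Outside these events $N(a_0)=0$, and monotonicity gives the claim for every $a$. ∎

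In particular $N(0)=0$, so there is a unique maximizing set $\widehat A$ of size $m-q$. By Lemma 4, $\widehat A\subset\mathcal X$.

**Lemma 7.** *Fix $C'>0$. Let $A\subset\mathcal X$ with $|A|\le m-q$, and put $\varrho=|A\triangle\widehat A|$. At most $(\varrho+1)n^{-\gamma/3}/4$ variables $k\in\widehat A$ satisfy*
$$F_k(A)\le F_l(A)+C'\epsilon\quad\text{for some }l\in\mathcal X\setminus\widehat A. \tag{A.10}$$

**Proof.** Pass from $A$ to $\widehat A\setminus\{k\}$ by deletions followed by additions. This takes at most $\varrho+1$ steps. By (A.8) and (A.10),
$$0\le\Gamma_k\le F_k(\widehat A\setminus\{k\})-F_l(\widehat A\setminus\{k\})=O\{(\varrho+1)\epsilon\}.$$
Now apply Lemma 6 and $m\epsilon\le n^{-2\gamma/5}$. ∎

**Proof of Theorem 2.** In the original coordinates, Lemma 1(c) and (C3) show that every $m$-sparse vector with $\Delta\le m\lambda^2$ has support containing $s^*$. This applies to every solution of (2.3). So the solution is the unique fit of $s^*\cup\widehat A$. Its coefficients on $\widehat A$ are nonzero by (A.5). This proves (a).

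For (b), it suffices to show that a stable set $A$ equals $\widehat A$, because $\epsilon\ge n^{-1/2}$. By Lemma 4, $A\subset\mathcal X$. For $k\in\widehat A\setminus A$ and $l\in A\setminus\widehat A$, stability gives
$$F_k(A\setminus\{l\})-F_l(A\setminus\{l\})\le\epsilon.$$
By (A.8), every $k\in\widehat A\setminus A$ therefore satisfies (A.10). Lemma 7 gives $\varrho/2\le(\varrho+1)n^{-\gamma/3}/4$, so $\varrho=0$.

For (c), a model that misses an active predictor has $\Delta>m\lambda^2$. The exchange in (A.4) increases $\ell_p$ by at least $cm\log p/(qB^2)\ge1$. Finally, the values of $\ell_p$ at all fits of size $m$ lie in an interval of length $Cn$, by Lemma 1. This bounds the number of exchanges. ∎

**Proof of Theorem 3.** Suppose the current model is $s^*\cup A$, with $A\subset\mathcal X$ and $|A|\le m-q$. This holds initially, with $A=\emptyset$.

The scores (2.4) are computed in the original coordinates. Since the gradient vanishes on $J$, the score of an inactive variable $k$ can be written in the new coordinates as $\tilde w_k(\beta_k^A)^2$ if $k\in A$, and as $G_k(\boldsymbol\beta^A)^2/\tilde w_k$ otherwise. Here
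$$\tilde w_k=H_{kk}+2\mathbf b_k^TH_{Jk}/\sigma_k+\mathbf b_k^TH_{JJ}\mathbf b_k/\sigma_k^2 .$$
Lemma 2 gives $\tilde w_k\ge\pi-C\sqrt q\,\nu=\pi-o(1)$. If $k\in\mathcal X$, Lemma 3(d) gives $\tilde w_k=\pi+O(\nu)$. We now compare four types of variables, using (A.5).

1. An extreme variable has score $\pi\theta^2z_k^2+o(\lambda^2)$. By Lemma 5, this score also equals $2F_k(A)/n+O(\epsilon/n)$.
2. A nonextreme inactive variable with no neighbor in $A$ has score at most $\{1-2\alpha+o(1)\}\pi\theta^2t_p^2$.
3. Any other inactive variable $l$ has exactly one neighbor $k\in A$, by Lemma 3(c). We have $(z_l-\Psi_{kl}z_k)^2\le Q(\{k,l\})-z_k^2\le3\alpha t_p^2$. Its score therefore obeys the same bound as in type 2.
4. By Lemma 1(c) and (C3), an active variable has score at least $c(K-C)^2m\lambda^2$. For large $K$, this exceeds every inactive score.

By Lemma 3(b), more than $m$ extreme variables have higher scores than all variables of types 2 and 3. So the next model is $s^*\cup A^+$, with $A^+\subset\mathcal X$ and $|A^+|=m-q$.

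If $k\in\widehat A\setminus A^+$, some $l\in A^+\setminus\widehat A$ has at least as high a score. Thus $k$ satisfies (A.10). By Lemma 7,
$$|A^+\triangle\widehat A|\le\tfrac12(|A\triangle\widehat A|+1)n^{-\gamma/3}.$$
The left side is an integer, so it is at most $n^{-\gamma/3}|A\triangle\widehat A|$, including when $A=\widehat A$. The initial distance is $m-q<\sqrt n$. The distance is therefore zero at every iteration $t\ge3/(2\gamma)$. ∎

**Proof of Proposition 1.** Put $a=t_p/\sqrt{10}$. A given pair $(k,l)$ has $z_k\in[a,a+1]$ and $z_l\in[-a-1,-a]$ with probability $p^{-4/5+o(1)}$. The pairs are independent, so such a pair exists with probability tending to one.

Consider any model of size $m$ containing $s^*$ and this pair. By (A.5), the two coefficients are $\pm4\theta a+o(\lambda)$. Both scores are thus $\{8/5+o(1)\}\pi\theta^2t_p^2$. By (A.5) and Lemma 3(a), every nonmember has score at most $\{1+\alpha+o(1)\}\pi\theta^2t_p^2$ when $u\ge1$.

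So neither the pair nor an active variable is ever removed. But $k$ and $l$ are not extreme, and hence do not belong to $\widehat s$. ∎

**Least squares.** Take $L=\|\mathbf Y-X\boldsymbol\beta\|_2^2/(2n)$, $\ell_p=-nL$ and $\pi=1$. Let $\mathbf M$ be the error vector, and let $\mathcal D$ consist of $\mathbf M$ and the $\xi_{i1}$.

The Hessian is constant, so (A.1) is immediate. The parts of Lemma 1 that do not involve $\boldsymbol\omega$ follow from (A.3), with every subject an anchor, and from normal tail bounds. Lemma 2 is Bernstein's inequality for sample covariances. In Lemma 6, the residual vector differs from $\mathbf M$ by $\|X\mathbf h\|_2=o(\sqrt n)$, and the remainder is $(v\beta_k^A)^2/2$. The other steps are unchanged.
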